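# WHEN IS FLiRTI EXACTLY ZERO?

Claude

*Autonomous unpublished manuscript*

The FLiRTI method of James, Wang and Zhu penalizes the $L_1$ norms of a coefficient function and of its $d$th derivative, the first with relative weight $\omega$. Its purpose is to give a simple curve that is exactly zero over whole regions. We ask for which $d$ the two penalties are compatible, and find two thresholds in the fine-grid limit of the estimator. First, weak residual correlation over a long interval guarantees a zero region if and only if $d\le2$. For every $d\ge3$ there are data whose predictors vanish outside a short interval while the estimate has only finitely many zeros. Second, suppose that the predictors are twice continuously differentiable, $\omega$ is large and the limiting residual correlation has a single nondegenerate peak. Then the estimate vanishes outside a shrinking interval if $d\le4$, but a nonzero estimate has no zero region at all if $d\ge5$. With straight-line predictors this failure occurs for $d\ge5$ for every response and all tuning parameters. The same is true for polynomial predictors of any fixed degree once $d$ is large enough. The unwanted values decay exponentially where the residual correlation is weak.

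**1. Introduction.** Functional linear regression relates a scalar response to a curve through

$$(1)\qquad Y_i=\beta_0+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.$$

An interval on which $\beta$ vanishes, which we call a *zero region*, is a period when the predictor has no effect. James, Wang and Zhu (2009) proposed FLiRTI to find such periods. In the form used for their figures, it places one $L_1$ penalty on $\beta$, with weight $\omega$, and another on its $d$th derivative. They suggest choosing $d$ from $1,2,3,4$. Their error bounds concern a single derivative, and their evidence for zero regions is empirical.

In this paper we ask how the existence of zero regions depends on $d$. One might expect that it does not, since the lasso term acts in the same way for every $d$. However, a smooth curve must approach zero gently. It can be cheaper for the estimate to overshoot, turn back, overshoot by less, and continue in this way to the end of the time interval.

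We show that this happens, and locate two thresholds. For $d\le2$, weak residual correlation forces exact zeros. For $d\ge3$ it need not, even where every predictor is identically zero. For smooth predictors with one nondegenerate correlation peak, taking $\omega$ large restores the zero regions when $d=3$ or $4$, but not when $d\ge5$. In that setting, the range of orders suggested by James, Wang and Zhu is exactly the range in which the method works.

The closest statistical work is that of Lin et al. (2017). They object informally that pointwise penalties need not produce zero regions, but they do not distinguish between orders. They and Zhou, Wang and Wang (2013) turn to nonconvex penalties, while Koltchinskii and Minsker (2014) study prediction with the $L_1$ term alone. The case $d=1$ is the fused lasso [Tibshirani et al. (2005)], whose zeros arise by soft thresholding when the design is the identity [Friedman et al. (2007)]. For general $d$ the penalty is that of sparse trend filtering [Tibshirani (2014)].

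The closest mathematical work concerns Landau's inequality on a half-line. From order four onward, its extremal function is a spline with infinitely many knots [Schoenberg and Cavaretta (1970)]. See Akopyan, Arestov and Timofeev (2024) for the dual problem and Kovalenko (2018) for weighted versions. Those results suggested our question, and we borrow the Budan–Fourier method of counting signs from de Boor and Schoenberg (1976). Our problem has a bounded domain, free edges and asymmetric, data-dependent constraints. Its thresholds are three and five.

Section 2 defines the estimator and gives its optimality conditions. Section 3 presents the results. Section 4 treats finite grids and other fitting criteria, and Section 5 discusses the limits of the theory. Proofs are in the Appendices.

**2. The estimator.**

2.1. *The fine-grid limit.* We center the data, which removes $\beta_0$, and assume that each $X_i$ is bounded and measurable. For a step function with values $\eta_1,\dots,\eta_p$ on equal cells, the penalty in Section 4.1 of James, Wang and Zhu (2009), divided by $p$, is

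$$J_p(\boldsymbol\eta)=p^{d-1}\sum_{j=d+1}^p|\Delta^d\eta_j|+\frac\omega p\sum_{j=1}^p|\eta_j|.$$

We take differences only where they are defined, and we do not rescale the columns of the design. The grid is meant to be fine, so we study the limit

$$J(b)=\|D^db\|+\omega\int_0^1|b|,$$

where $\|D^db\|$ is the total variation of the measure $D^db$ on $(0,1)$. For $\lambda,\omega>0$, an *estimate* $\hat\beta$ is any minimizer of

$$(2)\qquad \frac12\sum_{i=1}^n\Big(Y_i-\int X_ib\Big)^2+\lambda J(b).$$

Minimizers exist because the sublevel sets of $J$ are compact in $L_1$. They all have the same residuals $r_i$. When $d=1$ we take $\hat\beta$ to be right continuous.

2.2. *Optimality conditions.* Define the *residual correlation* $g=\lambda^{-1}\sum_ir_iX_i$, and put $g=0$ outside $[0,1]$. The optimality condition for (2) is

$$(3)\qquad \int gb\le J(b)\ \text{ for all }b,\qquad \int g\hat\beta=J(\hat\beta).$$

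A *certificate* is a function $v$ on the real line, vanishing outside $[0,1]$, such that $v^{(d-1)}$ is Lipschitz and

$$|v|\le1,\qquad |g-v^{(d)}|\le\omega.$$

Statements about $g$ and $v^{(d)}$ are understood to hold almost everywhere. Write $\nu=(-1)^dD^d\hat\beta$.

LEMMA 1. *A certificate exists. For every certificate,*

$$(4)\qquad v^{(d)}=g-\omega\operatorname{sign}\hat\beta\ \text{ where }\hat\beta\ne0,\qquad \nu=v|\nu|.$$

*Moreover, $\hat\beta$ is piecewise monotone. Hence it either has a zero region or has finitely many zeros.*

**3. Theoretical results.**

3.1. *Weak residual correlation.* A lasso coefficient is zero when its residual correlation is below the penalty level. Our first result gives what remains of this rule for FLiRTI.

THEOREM 1. *Suppose that $|g|\le\omega-\kappa$ on an interval $I\subset[0,1]$, where $\kappa>0$. Let $\ell=\kappa^{-1/d}$, and let $t\in I$ have distance $u>4\ell$ from the nearer end of $I$.*

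(a) *If $d\le2$, then $\hat\beta(t)=0$.*

(b) *For every $d$, $|\hat\beta(t)|\le C\ell^{d-1}J(\hat\beta)e^{-cu/\ell}$, where $C,c>0$ depend only on $d$.*

Theorem 2 shows that part (a) fails for every $d\ge3$, whatever constant replaces 4.

THEOREM 2. *In each of the following cases, no nonzero estimate has a zero region.*

(a) *$d\ge4$, and there is an interval $E\subset[0,1]$ with $|E|\le\epsilon\omega^{-1/d}$ such that $g$ has one sign and $|g|>\omega$ on $E$, while $|g|\le\epsilon\omega$ elsewhere. Here $\epsilon>0$ depends only on $d$.*

(b) *$d=3$, and $g$ is a multiple of the indicator $1_E$ of an interval centered at $1/2$, with $384<\omega<13|E|^{-3}$.*

For example, let every $X_i$ be a multiple of $1_E$, with $E$ centered at $1/2$. Then $g=c1_E$. If $|c|\le\omega$, then $v=0$ is a certificate and (4) gives $\hat\beta=0$, provided $E$ is not all of $[0,1]$. Otherwise Theorem 2 applies over a range of $\omega$ that is as long as we like when $E$ is short. Throughout that range, no value of $\lambda$ gives both a nonzero fit and a zero region, although all the predictors vanish outside $E$. By (4) and $|v|\le1$, the estimate changes sign in every interval outside $E$ of length $C\omega^{-1/d}$, for a constant $C$ depending on $d$.

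3.2. *Smooth predictors.* When the predictors are smooth, one can try to force zeros by increasing $\omega$. Let $q\in C^2[0,1]$ satisfy $\|q\|_\infty=1$, and call the points where $|q|=1$ its *peaks*. We say that $q$ is *regular* if $q''\ne0$ at each interior peak and $q'\ne0$ at each peak in $\{0,1\}$.

THEOREM 3. *Let $q$ be regular with $K$ peaks. There are $\epsilon,C>0$, depending only on $q$ and $d$, such that the following holds whenever $\omega\ge1/\epsilon$ and $\|g/\omega-q\|_{C^2}\le\epsilon$.*

(a) *If $d\le4$, every estimate vanishes outside $K$ intervals of length $C\omega^{-1/(d+2)}$.*

(b) *If $d\ge d_1(K)$, no nonzero estimate has a zero region. Here $d_1(K)$ is finite and depends only on $K$, and $d_1(1)=5$.*

Thus, with one peak and a nonzero estimate, the measure of the zero set tends to one for $d\le4$ and equals zero for $d\ge5$. Corollary 1 states the hypothesis in terms of the data. Put $G=\sum_iY_iX_i$.

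COROLLARY 1. *Suppose that the predictors belong to $C^2[0,1]$.*

(a) *Fix $0<\mu<\|G\|_\infty$. Let $r^\mu$ be the projection of $Y$ onto $\{r:\|\sum r_iX_i\|_\infty\le\mu\}$, and put $q=\mu^{-1}\sum r_i^\mu X_i$. If $q$ is regular, then for $\lambda=\mu/\omega$ and all large $\omega$, every estimate is nonzero and the conclusions of Theorem 3 hold.*

(b) *If $G/\|G\|_\infty$ is regular with one peak, then so is $q$ for all $\mu$ sufficiently close to $\|G\|_\infty$.*

(c) *Let the data be an i.i.d. sample with $EY^2<\infty$ and $E\|X\|_{C^2}^2<\infty$. Put $\gamma(t)=\operatorname{Cov}\{Y,X(t)\}$, and suppose that $\gamma/\|\gamma\|_\infty$ is regular with one peak. There are $\omega_0$ and $\mu_0<\|\gamma\|_\infty$ such that, almost surely for all large $n$, the conclusions of Theorem 3 hold with $K=1$ for all $\omega\ge\omega_0$ and $\mu_0\le\lambda\omega/n\le\|\gamma\|_\infty$.*

The vector $r^\mu$ is the residual of the lasso without a derivative penalty. The condition in (b) holds for an open dense set of functions $G$ in $C^2[0,1]$. Parts (b) and (c) concern heavily penalized fits, which one would expect to be the sparsest. No assumption is made on the eigenvalues of the covariance operator.

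3.3. *Polynomial predictors.* One of the simulation designs of James, Wang and Zhu uses polynomial predictors. For such designs we can cover all tuning parameters at once.

THEOREM 4. *For each $m\ge1$ there is a finite $d_2(m)$ with the following property. If the predictors are polynomials of degree at most $m$ and $d\ge d_2(m)$, then no nonzero estimate has a zero region, whatever the values of $Y$, $\lambda$ and $\omega$. For straight lines, the smallest such value is $d_2(1)=5$.*

The threshold must grow with $m$. Let $v=\{4t(1-t)\}^d$ on $[0,1]$, $g=v^{(d)}+\omega$ and $\hat\beta=(1/2-t)_+^{d-1}$. These satisfy (4), and hence (3). So $\hat\beta$ minimizes (2) for the single predictor $X_1=g$ and the response $Y_1=\lambda+\int g\hat\beta$. Therefore $d_2(m)>m$.

**4. Extensions.**

4.1. *Finite grids.* The failure is visible on a sufficiently fine grid.

COROLLARY 2. *Fix the data, $\lambda$, $\omega$ and $d\ge2$, and suppose that every minimizer of* (2) *has finitely many zeros. Let $\hat{\boldsymbol\eta}$ minimize the corresponding criterion over step functions with penalty $J_p$. Then the proportion of zero entries in $\hat{\boldsymbol\eta}$ tends to zero as $p\to\infty$.*

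4.2. *The Dantzig selector and generalized linear models.* The proofs use only (3). Suppose that an estimate minimizes $J$ among all curves with the same fitted values. By Lagrange's theorem it satisfies (3) for some $g$ in the span of the predictors. This covers the Dantzig selector with objective $J$, and likelihood fits with penalty $J$. Hence the absence of zero regions in Theorem 4, and in the example following Theorem 2, extends to these methods.

**5. Discussion.** The two penalties in FLiRTI do not act independently. Order two is the highest for which weak residual correlation guarantees exact zeros. Order four is the highest for which a large $\omega$ supplies them for smooth data with one regular peak. Theorem 1(b) shows that the excess values are small, so they can be removed by thresholding. The zeros then come from the threshold rather than from the penalty.

Three limitations should be noted. The sharp threshold in Theorem 3 is proved for one peak, and we do not know whether $d_1(K)=5$ for all $K$. Theorem 2(b) rests on a case of equality, and we do not claim that it survives perturbation of $g$. Finally, Corollary 2 fixes $\omega$ and gives no rate in $p$.

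## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

PROOF OF LEMMA 1. Embed the smooth functions in $L_1\times L_1$ by $b\mapsto(\omega b,b^{(d)})$. By (3) and the Hahn–Banach theorem, there are $s,v$, bounded by one, with
$$\int gb=\omega\int sb+(-1)^d\int vb^{(d)}.$$
Extend $s$ and $v$ by zero. Then $v^{(d)}=g-\omega s$ on the line, so $v$ is a certificate.

For any certificate, integration by parts gives
$$J(\hat\beta)=\int g\hat\beta=\int(g-v^{(d)})\hat\beta+\int v\,d\nu .$$
Both terms must attain their upper bounds, which is (4).

The positive and negative parts of $\nu$ are therefore carried by the disjoint compact sets $\{v=1\}$ and $\{v=-1\}$. So $\hat\beta^{(d-1)}$ is piecewise monotone. Such a function has piecewise constant sign, so its primitive is also piecewise monotone. Repeating this proves the last claim. □

PROOF OF THEOREM 1. (a) Suppose that $\hat\beta(t)>0$; the other sign is symmetric. Let $(a,b)$ be the maximal subinterval of $I$ on which $\hat\beta>0$ almost everywhere and with $a\le t<b$. There $v^{(d)}\le-\kappa$, so $|v|\le1$ gives $b-a\le4\ell$. Hence $a$ and $b$ are interior to $I$.

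If $d=2$, strict concavity gives $v>-1$ on $(a,b)$. By (4), $\hat\beta$ is convex there. It vanishes at both ends, so it cannot be positive.

If $d=1$, then $v$ is strictly decreasing on $[a,b]$. So $\hat\beta$ is constant on $(a,b)$ and jumps up at $a$. This requires $v(a)=-1$, which is impossible.

(b) We use the hole-filling argument of Widman (1971). Let $I_k=(t-k\ell,t+k\ell)$ and
$$m_k=|\nu|(I_k)+\kappa\int_{I_k}|\hat\beta|.$$
When $I_{k+1}\subset I$, take a smooth $0\le\chi\le1$ that equals one on $I_k$, vanishes outside $I_{k+1}$ and has $|\chi^{(j)}|\le C\ell^{-j}$ for $j\le d$. By (3),
$$J(\hat\beta)-J\{(1-\chi)\hat\beta\}\le\int g\chi\hat\beta\le(\omega-\kappa)\int\chi|\hat\beta|.$$
On an interval of length $\ell$, the usual interpolation inequality bounds $\ell^{j-d}\int|\hat\beta^{(j)}|$, for $j<d$, by a constant times $\int d|\nu|+\ell^{-d}\int|\hat\beta|$. Leibniz's rule therefore gives $m_k\le C(m_{k+1}-m_k)$. Thus $m_k\le\{C/(C+1)\}m_{k+1}$. Iterate, and use $m_k\le J(\hat\beta)$ and $|\hat\beta(t)|\le C\ell^{d-1}m_1$. □

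## APPENDIX B: THE EDGE OF A ZERO REGION

Let $d\ge3$. Assume that finitely many points, called *crossings*, divide the line into maximal intervals on each of which $g>\omega$, $g<-\omega$ or $|g|<\omega$. Intervals of the first two kinds are called *active*. Note that $0$ is a crossing if an active interval starts there.

Suppose that a nonzero estimate has a zero region. After reversing time and changing signs if necessary, there is $\tau\in(0,1)$ with $\hat\beta>0$ just to its left and $\hat\beta=0$ just to its right. Let $(a,\tau)$ be the longest interval ending at $\tau$ that contains no zero region. Let $Z$ be the number of sign changes of $\hat\beta$ in it.

Take any certificate $v$. On $(a,\tau)$, $v^{(d)}$ has the sign of $g$ on active intervals and the sign of $-\hat\beta$ elsewhere. Hence $v,\dots,v^{(d-1)}$ are piecewise strictly monotone there. By (4), the restriction of $\nu$ to $[a,\tau]$ consists of finitely many atoms, and
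$$\hat\beta(t)=\sum_{t<u\le\tau}\nu\{u\}\frac{(u-t)^{d-1}}{(d-1)!},\qquad a<t<\tau.$$
There is a positive atom at $\tau$, so $v(\tau)=1$ and $v'(\tau)=0$. If $a>0$, there is also an atom at $a$, so $v'(a)=0$.

Let $\sigma$ be the last minimizer of $v$ on $[a,\tau]$. There are no negative atoms in $(\sigma,\tau]$, so $\hat\beta>0$ on $(\sigma,\tau)$. We call the edge *exceptional* if $v(\sigma)>-1$. In that case there are no negative atoms in $[a,\tau]$, so $a=0$ and $\hat\beta>0$ on $(0,\tau)$. In all cases $v(\sigma)\le0$, $v'(\sigma)=0$ and $v'>0$ just to the right of $\sigma$.

LEMMA 2. *Let $M$ be the number of crossings in $[0,\sigma]$. Let $N$ be the number of sign changes in the sequence $v',v'',\dots,v^{(d)}$ just to the right of $\sigma$. Then $N\le M-1$.*

PROOF. Let $z_k$ count the sign changes of $v^{(k)}$ in $(a,\sigma]$, and let $M_0$ count the crossings there. Then $z_d\le Z+M_0$.

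For $k<d$, the indicator of $v^{(k)}v^{(k+1)}<0$ falls from one to zero at each zero of $v^{(k)}$. It can rise only at a sign change of $v^{(k+1)}$. So its net change is at most $z_{k+1}-z_k$. Summing over $1\le k<d$ gives
$$(5)\qquad N\le N_a+Z+M_0-z_1,$$
where $N_a$ is the corresponding count just to the right of $a$.

Suppose that $a>0$. Then $\hat\beta$ vanishes just outside both ends of $[a,\tau]$. By Rolle's theorem, each differentiation adds at least one sign change. So $v$ takes the values $\pm1$ alternately at $Z+d+1$ points of $[a,\tau]$, and the last two can be taken to be $\sigma$ and $\tau$. Hence $z_1\ge Z+d-1$. Also $N_a\le d-2$, because $v'(a)=0$. Now (5) gives $N\le M_0-1$.

Suppose that $a=0$. Then $N_a=0$, since $v$ vanishes to order $d$ at zero. As $\hat\beta$ vanishes just after $\tau$, differentiation does not reduce its number of sign changes. So $v$ alternates between $\pm1$ at points $0<t_1<\dots<t_{Z+1}=\tau$, with $t_Z=\sigma$ if $Z\ge1$. Hence $z_1\ge Z$ and $N\le M_0$. If $0$ is a crossing, then $M=M_0+1$ and we are done.

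Otherwise $v$ starts with the sign opposite to that of $\hat\beta$, which is the sign opposite to $v(t_1)=(-1)^Z$. This gives a further sign change of $v'$ in $(0,t_1)$. When $Z=0$ it can be taken at $\sigma$. So $z_1\ge Z+1$ and $N\le M_0-1$. □

In particular $M\ge1$. We record three further facts.

(i) If $M=1$, then $\sigma\in[\alpha,\alpha')$, where $(\alpha,\alpha')$ is the first active interval, and $N=0$. So $g>\omega$ on this interval, and $v',\dots,v^{(d)}$ remain positive on $(\sigma,\alpha')$. Hence $\tau>\alpha'$.

(ii) Suppose that the edge is exceptional, that the first active interval starts at $0$, and that no other active interval meets $(0,\tau)$. Then $v^{(d)}=g-\omega$ on $(0,\tau)$, and $v(\tau)=1$ forces $g>\omega$ on the first interval. So $v^{(d)}$ changes sign at most once. By Rolle's theorem $v'$ has no zero in $(0,\tau)$, and hence $\sigma=0$.

(iii) Say that a sequence has *pattern* $(-,+)$ if its terms are nonpositive up to some index and nonnegative afterward. If a polynomial $\sum a_kx^k$ vanishes at $1$ and its coefficients have this pattern, then it equals $(x-1)\sum c_lx^l$, with
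$$c_l=-\sum_{k\le l}a_k=\sum_{k>l}a_k\ge0.$$

We also use the following compactness fact. Suppose that a sequence of functions satisfies $0\le f\le2$ and $f^{(d)}=\pi+o(\|\pi\|)$ uniformly on $[0,1]$, where each $\pi$ is a polynomial of degree at most two. Then, along a subsequence, the coefficients of $\pi$ and the values $f^{(k)}(0)$, $k<d$, converge. Indeed, $f$ is within $o(\|\pi\|)$ of a polynomial of degree at most $d+2$ whose $d$th derivative is $\pi$, and all norms on such polynomials are equivalent.

## APPENDIX C: PROOF OF THEOREM 2

Write $E=(\alpha,\alpha')$ and suppose that there is an edge. Then $M$ is $1$ or $2$.

(a) Consider a sequence of counterexamples with $\epsilon\to0$. If $M=2$, put $\sigma'=\sigma$. If $M=1$, put $\sigma'=\alpha'$. In the latter case, (i) and $v^{(d)}\ge-2\omega$ give
$$2\ge v(\alpha'+y)-v(\alpha')\ge yv'(\alpha')-2\omega y^d/d!,\qquad y>0.$$
Taking $y=\omega^{-1/d}$ shows that $v'(\alpha')\le3\omega^{1/d}$. Since $v'$ increases on $(\sigma,\alpha')$, it follows that $v(\alpha')\le3\epsilon$.

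Let $L=\tau-\sigma'$ and $f(x)=1-v(\sigma'+Lx)$. Then $0\le f\le2$, $f(0)\ge1-3\epsilon$ and $f(1)=f'(1)=0$. Also $f^{(d)}=L^d\omega\{1+O(\epsilon)\}$ on $(0,1)$, and $f^{(d)}\ge-L^d\omega(1+\epsilon)$ on $(1,\infty)$. By Lemma 2 and (i), the sequence $f'(0),\dots,f^{(d-1)}(0),L^d\omega$ has pattern $(-,+)$.

By compactness and (iii), a subsequence converges on $[0,1]$ to a polynomial $F$ with $F(0)\ge1$, $F(1)=0$ and
$$F'(x)=(x-1)\sum_{l=0}^{d-2}c_lx^l,\qquad c_l\ge0.$$
The lower bound on $f^{(d)}$, together with $f(3)\le2$, gives
$$(6)\qquad 2\ge\sum_{l=0}^{d-2}c_l\int_1^3x^l(x-1)\,dx-c_{d-2}\frac{2^{d+1}}d .$$
Each integral is at least $2$. Since $x\ge\frac32(x-1)$ on $[1,3]$ and $d\ge4$, the last integral is at least $\frac94\,2^d/d$. So the total coefficient of $c_{d-2}$ in (6) is at least $2^{d-2}/d\ge1$. But $F(0)=\sum_lc_l/\{(l+1)(l+2)\}$. Hence the right side of (6) is at least $4F(0)\ge4$, a contradiction.

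(b) As noted after the theorem, we may assume that $|g|>\omega$ on $E$. Averaging a certificate with $-v(1-t)$, we may take $v$ to be odd about $1/2$. The hypothesis implies $\alpha>1/4$. The edge is not exceptional, since otherwise $v(\alpha)=-\omega\alpha^3/6<-1$. So $v(\sigma)=-1$.

If $M=1$, then $v''$ increases on $E$, vanishes at $1/2$ and is positive just after $\sigma$. Hence $\sigma\ge1/2$. From $v(1/2)=0$ and $v'(\sigma)=0$ we get $A:=v''(\sigma)\ge8/|E|^2$. Since $v'''\ge-\omega$,
$$v(\sigma+2A/\omega)\ge-1+\frac{2A^3}{3\omega^2}>1,$$
where we used $512>3\cdot13^2$. This is impossible.

If $M=2$, then $v'''=-\omega$ on $(\sigma,\tau)$. With $L=\tau-\sigma$, the endpoint conditions give $\omega=24/L^3$ and $v''(\tau)=-12/L^2$. Since $v'''\le\omega$ after $\tau$,
$$v(\tau+L)\le1-6+4=-1.$$
Equality forces $v'''=\omega$ on $(\tau,\tau+L)$. The values of $v,v',v''$ at $\tau+L$ are then the negatives of those at $\tau$. Repeating the argument gives $|v(\tau+kL)|=1$ for every $k\ge1$. This contradicts $v=0$ outside $[0,1]$. □

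## APPENDIX D: EDGE POLYNOMIALS

Return to the setting of Appendix B. Continue $g$ beyond $t=1$ by any locally bounded function $\bar g$ that agrees with $g$ on $[0,1]$. Put
$$L=\tau-\sigma,\qquad f(x)=1-v(\sigma+Lx),\qquad w(x)=L^d\{\omega-\bar g(\sigma+Lx)\}.$$
Then $0\le f\le2$, $f^{(d)}=w$ on $(0,1)$, and $f^{(d)}\le w_+$ on $(1,\infty)$. Let $F$ agree with $f$ on $[0,1]$ and solve $F^{(d)}=w$ on $(0,\infty)$. Define
$$\bar F(x)=F(x)+\int_1^x\frac{(x-u)^{d-1}}{(d-1)!}\{F^{(d)}(u)\}_-\,du,\qquad x\ge1,$$
where $y_-=\max(-y,0)$.

The difference $\bar F-f$ is a nonnegative mixture of the functions $(x-u)_+^{d-1}$, $u\ge1$. So $(\bar F-f)/(x-1)^{d-1}$ is nonnegative and nondecreasing. Since $0\le f\le2$,

$$(7)\qquad \bar F\ge0,\qquad \bar F(x_1)\le2+\rho\bar F(x_2),\qquad \rho=\Big(\frac{x_1-1}{x_2-1}\Big)^{d-1},$$

for all $1<x_1<x_2$.

An *edge polynomial* is a polynomial $F$ that satisfies (7), has $0\le F\le2$ on $[0,1]$, and has $F(0)\ge1$ and $F'(0)=F(1)=F'(1)=0$.

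LEMMA 3. *Let $d\ge5$. No edge polynomial satisfies any of the following.*

(a) *$\deg F\le d+2$, $F^{(d)}\ge0$ on $[1,\infty)$, $F(0)=2$, and the coefficients of $F'$ have pattern $(-,+)$.*

(b) *$F'(x)=cx^{d-1}(x-1)$ for some $c$.*

(c) *$F^{(d)}(x)=A-Bx$ with $0<B<A$, $F(0)=2$, and $F'(0),\dots,F^{(d)}(0)$ have pattern $(-,+)$.*

PROOF. Take $x_1=5/3$ and $x_2=41/20$, and write $y_j=x_j-1$. Then $\rho=(40/63)^{d-1}$. Let
$$k(x)=(x-1)\{1_{[0,x_1]}(x)-\rho1_{[1,x_2]}(x)\},\qquad \phi_l=\int x^lk(x)\,dx.$$
Note that $k$ is positive on $(1,x_1)$ and nonpositive elsewhere. We first show that

$$(8)\qquad \phi_l>0\ \text{ for }1\le l\le d,\qquad \phi_{d-2},\phi_{d-1}>1/10.$$

Integration gives $(l+1)(l+2)\phi_l=U_l-\rho V_l$, where
$$U_l=x_1^{l+1}\{(l+1)y_1-1\},\qquad V_l=x_2^{l+1}\{(l+1)y_2-1\}+1.$$
For $d=5$ these rational numbers satisfy the following bounds.

| $l$ | 1 | 3 | 4 | 5 |
|---|---|---|---|---|
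| $U_l>$ | 0.925 | 12.86 | 30.00 | 64.30 |
| $\rho V_l<$ | 0.914 | 9.35 | 25.17 | 64.09 |

This proves (8) for these four indices when $d=5$. Next, $U_l/\{(l+1)(l+2)\}=\int_0^{x_1}x^l(x-1)\,dx$ increases with $l$. Also
$$\frac{\rho V_l}{U_l}=\Big(\frac{y_1}{y_2}\Big)^{d-1}\Big(\frac{x_2}{x_1}\Big)^{l+1}\frac{(l+1)y_2-1+x_2^{-l-1}}{(l+1)y_1-1}.$$
This decreases when $d$ increases alone. It also decreases when $d$ and $l$ increase together, because $y_1x_2<y_2x_1$ and $y_1<y_2$. Hence $\phi_1,\phi_{d-2},\phi_{d-1},\phi_d$ all increase with $d$.

For $1<l<d$, $x^{l-1}$ is a strictly concave function of $x^{d-1}$. Its chord through $x=1$ and $x=x_1$ gives $s_1,s_2>0$ such that $(x^l-s_1x-s_2x^d)k(x)\ge0$. So $\phi_l\ge s_1\phi_1+s_2\phi_d>0$, which completes the proof of (8).

Now write $F'=(x-1)\sum_{l\ge1}c_lx^l$. Then $F(x_1)-F(0)-\rho F(x_2)=\sum c_l\phi_l$, so (7) gives

$$(9)\qquad \sum_lc_l\phi_l\le2-F(0)+\rho\{\bar F(x_2)-F(x_2)\}.$$

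In case (a) the right side is zero. The $c_l$ are nonnegative by (iii), and they are not all zero. This contradicts (8).

In case (b), $c=d(d+1)F(0)\ge30$ and $\bar F=F$. The left side of (9) exceeds $3$, while the right side is at most $1$.

In case (c), put $b=B/d!$. The formulas in (iii) give $c_{d-1}=-b$, $c_{d-2}\ge(d-1)b$ and $c_l\ge0$ for smaller $l$. Since
$$x(d-1-x)=x_1+(d-2-x_1)x-(x-1)(x-x_1),$$
multiplying by $x^{d-3}k(x)$ and integrating gives
$$(d-1)\phi_{d-2}-\phi_{d-1}\ge x_1\phi_{d-3}+(d-2-x_1)\phi_{d-2}>1/10.$$
So the left side of (9) exceeds $b/10$. But $\{F^{(d)}(u)\}_-\le B(u-1)$ for $u\ge1$. Hence the right side is at most $by_1^{d-1}y_2^2/(d+1)<b/25$. □

LEMMA 4. *Fix $S$ and $m$. For all large $d$, there is no edge polynomial of degree at most $d+m$ whose coefficients have at most $S$ sign changes.*

PROOF. We may assume that $S\ge1$. Write $F=\sum a_kx^k$, $F^\sharp=\sum|a_k|x^k$ and $A_R=\max_{[0,R]}|F|$. We claim that, for $0<\theta<1$,

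$$(10)\qquad F^\sharp(\theta R)\le C_\theta A_R,$$

where $C_\theta$ depends only on $\theta$ and $S$.

Put $z=\theta^{1/S}$ and mark each sign change of the coefficients by a half-integer $j$. For each mark, apply the map $F(x)\mapsto F(zx)-z^jF(x)$. This at most doubles $A_R$. It multiplies $a_k$ by $z^k-z^j$, whose modulus is at least $(1-\sqrt z)z^k$. After all these maps the coefficients have one sign. Evaluating at $R$ proves (10).

Fix $R=8C_{1/2}+2$ and put $\theta_0=(2R-2)/(2R-1)$. For $x\ge1$,
$$0\le\bar F(x)-F(x)\le\binom{d+m}m(1-1/x)^dF^\sharp(x).$$
Apply (7) with $x_1\le R$ and $x_2=2R$, and use $F^\sharp(2R)\le2^{d+m}F^\sharp(R)$. This gives
$$A_R\le2+2^{m+2}\binom{d+m}m\theta_0^{d-1}F^\sharp(R).$$
Choose $\theta\in(\theta_0,1)$. By (10), $F^\sharp(R)\le C_\theta\theta^{-d-m}A_R$. Hence $A_R\le4$ for large $d$. But then
$$1\le F(0)-F(1)\le\frac2RF^\sharp(R/2)\le\frac{8C_{1/2}}R<1,$$
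a contradiction. □

## APPENDIX E: PROOFS OF THEOREM 4 AND THEOREM 3(b)

PROOF OF THEOREM 4. If $g$ is identically $\omega$ or $-\omega$ on $[0,1]$, then $v=0$ is a certificate and $\hat\beta$ is a polynomial. Otherwise there are at most $2m+1$ crossings in $[0,1)$.

Suppose that there is an edge, and let $\bar g$ be the polynomial continuation of $g$. Then $F$ is an edge polynomial of degree at most $d+m$. By Lemma 2, its coefficients have at most $3m+1$ sign changes. Lemma 4 proves the first claim.

Now let $m=1$ and $d\ge5$. The point $\tau$ cannot lie in the closure of an active interval ending at $1$. On such an interval $v^{(d)}$ has one sign, and $v$ vanishes to order $d$ at $1$, which would give $v'(\tau)\ne0$. Since $M\ge1$, there is therefore an active interval $(0,\alpha')$. Moreover $M\le2$, and $\tau>\alpha'$ by (i). So $|g(\tau)|<\omega$ and $w(1)>0$.

If the edge is exceptional, (ii) gives $\sigma=0$, and Lemma 3(b) applies. Otherwise $F(0)=2$. By Lemma 2, $F'(0),\dots,F^{(d)}(0)$ have pattern $(-,+)$. Lemma 3(a) applies if $w$ is nondecreasing, and Lemma 3(c) applies if $w$ is decreasing. Each case gives a contradiction.

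For $d\le4$, take data for which $G$ is a line with $|G(0)|\ne|G(1)|$. Corollary 1 and Theorem 3(a), proved below, give nonzero estimates with zero regions. □

PROOF OF THEOREM 3(b). Consider a sequence of counterexamples with $\omega\to\infty$ and $g/\omega\to q$ in $C^2$. Pass to a subsequence on which the time reversal and sign change of Appendix B are fixed, and apply them to $q$ as well. We may also assume that $\sigma\to t^*$.

By regularity, there is eventually at most one active interval near each peak and none elsewhere. These intervals shrink to the peaks. So $M\le2K$.

On $(\sigma,\tau)$ we have $v^{(d)}=g-\omega$. If $L$ did not tend to zero, then along a subsequence $v^{(d)}$ would tend to $-\infty$ uniformly on a fixed interval, contradicting $|v|\le1$. So $L\to0$. For exceptional edges, the same argument gives $\tau\to0$.

Continue $g$ beyond $1$ by its second-order Taylor polynomial at $1$. Let $\pi$ be the Taylor polynomial of $w$ at zero, of degree

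- zero if $q(t^*)<1$;
- one if $q(t^*)=1$ and $t^*\in\{0,1\}$;
- two if $q(t^*)=1$ and $0<t^*<1$.

Regularity gives $w=\pi+o(\|\pi\|)$ locally uniformly. By the compactness fact in Appendix B, a subsequence of the functions $F$ converges, locally in $C^d$, to an edge polynomial of degree at most $d+2$. By Lemma 2, its coefficients have at most $2K+2$ sign changes. Lemma 4 shows that $d_1(K)$ is finite.

Now let $K=1$ and $d\ge5$, and let $(\alpha,\alpha')$ be the active interval. By (i), $\tau>\alpha'$, so the peak is not at $1$. It follows that $w\ge0$ on each bounded part of $[1,\infty)$ eventually. Hence the limit has $F^{(d)}\ge0$ on $[1,\infty)$.

If the edges are exceptional, then $\tau\to0$, so the peak is at zero. By (ii), $\sigma=0$, and $\pi$ has degree one. The limit contradicts Lemma 3(b).

Otherwise $F(0)=2$, and we check the pattern of the coefficients of $F'$.

- If $\pi$ is constant, Lemma 2 gives pattern $(-,+)$.
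- If $\pi$ is not constant and $M=2$, then $\sigma$ lies to the right of the maximum of $g$. So the coefficients of $\pi$ are nonnegative. They continue the pattern $(-,+)$ given by Lemma 2.
- If $\pi$ is not constant and $M=1$, then $f'(0),\dots,f^{(d)}(0+)$ are nonpositive. They are followed by at most two further coefficients, the last of which is positive. This is again pattern $(-,+)$.

The pattern passes to the limit and contradicts Lemma 3(a). □

## APPENDIX F: PROOF OF THEOREM 3(a)

Consider any sequence with $\omega\to\infty$ and $g/\omega\to q$ in $C^2$. Along a subsequence, we construct a certificate that vanishes outside the stated intervals, where also $|g|<\omega$. Then (4) gives $\hat\beta=0$ outside them.

We work near one peak $t_0$. By symmetry, assume that $q(t_0)=1$ and $t_0<1$. With $T_j$ denoting the Chebyshev polynomial, put
$$P=-T_{d+2},\quad \xi=\cos\frac\pi{d+2}\quad\text{if }t_0>0,$$
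$$P=x^d(d+1-dx),\quad \xi=1\quad\text{if }t_0=0.$$
In the second case we consider only $x\ge0$. In both cases $P(\xi)=1$, $P'(\xi)=0$, $P''(\xi)<0$, and $P^{(d)}(\xi+y)\le-cy$ for $y\ge0$ and some $c>0$.

*Step 1. Continuing $P$ to zero.* We construct $V$ on $[\xi,\infty)$ with bounded support and $-1/2\le V<1$ on $(\xi,\infty)$. It will have the property that $H=(V-P)1_{[\xi,\infty)}$ is continuous and $D^dH$ is a nonnegative measure.

Let $\psi$ be smooth on $[0,\infty)$, with $\psi(0)=1$, all derivatives zero at $0$, $0\le\psi<1$ on $(0,\infty)$, and $\psi=0$ on $[1,\infty)$.

For $d\le3$, take $V(\xi+y)=\psi(y/R_0)$ with $R_0$ large. Then $V^{(d)}\ge P^{(d)}$ after $\xi$. The only atom of $D^dH$ occurs when $d=3$, and has mass $-P''(\xi)>0$.

For $d=4$, put $A=-P''(\xi)$ and $y_0=(18/A)^{1/2}$. Take
$$V(\xi+y_0u)=1-\tfrac32(6u^2-8u^3+3u^4),\qquad0\le u\le1.$$
This matches $P$ to second order at $\xi$ and decreases to $-1/2$, where $V'=V''=0$. Continue it by $-\frac12\psi\{(y-y_0)/R_0\}$ with $R_0$ large. The jumps of $H'''$ at $\xi$ and $\xi+y_0$ are positive, because $P'''(\xi)<0<V'''(\xi+)$ and $V'''<0$ just before $\xi+y_0$.

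On the quartic piece, $V^{(4)}=-A^2/3$. For an interior peak, $A=144$ and $P^{(4)}\le-7488<-A^2/3$ after $\xi$. For a peak at zero, $A=20$ and $P^{(4)}\le-360<-A^2/3$. Hence $D^4H\ge0$.

*Step 2. Smoothing.* Let $H_\delta$ be the convolution of $H$ with a smooth probability density supported on $[\delta,2\delta]$. Then $H_\delta^{(d)}\ge0$, and $H_\delta=0$ up to $\xi+\delta$. Since $H$ is nondecreasing, $H_\delta\le H$. For an interior peak, redefine $H_\delta$ for $x<0$ by $H_\delta(-x)=(-1)^dH_\delta(x)$.

Choose $R$ such that $V=0$ and $P^{(d)}\le-2$ on $[R-1,\infty)$. Let $\chi$ be an even smooth cutoff, with values in $[0,1]$, equal to one for $|x|\le R$ and zero for $|x|\ge R+1$. Fix $\delta$ so small that
$$|P+H_\delta|<1\ \text{ for }\xi+\delta\le|x|\le R+1,$$
$$|\{\chi(P+H_\delta)\}^{(d)}|<1\ \text{ for }R\le|x|\le R+1.$$
This is possible because $H_\delta\to H$ locally uniformly, and locally in $C^d$ beyond $R-1$.

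Let $W=\{|x|\le\xi+\delta\}$. We take $\delta$ small enough that $P\ge0$ on $W$ for a peak at zero. For an interior peak, we take it small enough that $|P|$ reaches one on $W$ only at the $d+1$ interior extrema of $P$.

*Step 3. Matching the data.* Let $t_\omega$ maximize $g$ near $t_0$. Put $t=t_\omega+hx$ and $\Gamma(x)=h^d\{g(t)-\omega\}$. Take $h$ to be a constant times $\omega^{-1/(d+2)}$ for an interior peak, or $\omega^{-1/(d+1)}$ for a peak at zero. The constant can be chosen so that
$$\Gamma=P^{(d)}+c_\omega+o(1)$$
locally uniformly, for some numbers $c_\omega$. Pass to a subsequence on which $c_\omega\to c_\infty\in[-\infty,\infty]$.

A certificate $v$, written as a function of $x$, satisfies $v^{(d)}\ge\Gamma$ and $|v|\le1$. This excludes $c_\infty>0$. For a peak at zero, it would give $v(1)>P(1)=1$. For an interior peak, the divided difference of $v$ at the $d+1$ extrema of $P$ would exceed that of $P$, which is the largest possible for a function bounded by one.

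We now choose functions $P_\omega\to P$, locally in $C^d$, with $|P_\omega|\le1$ on $W$ and $P_\omega^{(d)}\ge\Gamma$ for $|x|\le R+1$. If $c_\infty<0$, take $P_\omega=P$. If $c_\infty=0$, solve $P_\omega^{(d)}=\Gamma$ as follows.

For a peak at zero, use zero initial values. Then $-o(1)\le P_\omega\le v\le1$ on $W$.

For an interior peak, take the solution with the least uniform norm on $W$. By Chebyshev's alternation theorem and the continuity of best approximation, $P_\omega\to P$. Moreover, $P_\omega$ attains its norm with alternating signs at $d+1$ points, the last sign being positive. Its divided difference at these points is at most that of $v$. So its norm is at most one.

Finally, put $\tilde v=\chi(P_\omega+H_\delta)$. For large $\omega$, Step 2 gives $|\tilde v|\le1$ and $\tilde v^{(d)}\ge\Gamma$ for $|x|\le R+1$. The other constraint is $\tilde v^{(d)}\le h^d(g+\omega)$. It holds because $\tilde v^{(d)}$ is bounded and $h^d\omega\to\infty$. For a peak at zero, $\tilde v$ vanishes to order $d$ at the boundary.

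We have $\Gamma<0$ at $|x|=R+1$, and $g$ is monotone on each side of $t_\omega$ in a fixed neighborhood. Away from these neighborhoods, $|q|$ is bounded below one. Hence $|g|<\omega$ outside the $K$ windows, and the sum of the functions $\tilde v$ is the required certificate. The lengths of the windows are at most $C\omega^{-1/(d+2)}$, with $C$ depending only on $q$ and $d$. □

## APPENDIX G: PROOFS OF THE COROLLARIES

PROOF OF COROLLARY 1. Put $\mu=\lambda\omega$. By (3), the residual vector $r$ is the projection of $Y$ onto
$$\mathcal C_\omega=\Big\{r:\int b\sum_ir_iX_i\le\mu\Big(\omega^{-1}\|D^db\|+\int|b|\Big)\text{ for all }b\Big\}.$$
For fixed $\mu$, these closed convex sets decrease to $\{r:\|\sum r_iX_i\|_\infty\le\mu\}$ as $\omega\to\infty$. So $r\to r^\mu\ne Y$, and $g/\omega\to q$ in $C^2$. This proves (a).

As $\mu\uparrow\|G\|_\infty$, we have $r^\mu\to Y$, while $\|q\|_\infty=1$. Having a single regular peak is an open condition in $C^2$ among such functions. This proves (b).

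For (c), let $\theta=\min(1,\mu/\|G\|_\infty)$. Then $\theta Y\in\mathcal C_\omega$, so $\|Y-r\|_2\le(1-\theta)\|Y\|_2$. Therefore
$$\|\mu g/\omega-G\|_{C^2}\le(1-\theta)\|Y\|_2\Big(\sum_i\|X_i\|_{C^2}^2\Big)^{1/2}.$$
Divide by $n$ and apply the strong law of large numbers in $C^2$. If $\mu_0$ is close enough to $\|\gamma\|_\infty$, then eventually $g/\omega$ is within $\epsilon$ of $\gamma/\|\gamma\|_\infty$, uniformly over the stated tuning parameters. Now apply Theorem 3. □

PROOF OF COROLLARY 2. Let $b_\eta$ be the step function with values $\boldsymbol\eta$. Let $s_\eta$ be the spline of degree $d-1$ with B-spline coefficients $\boldsymbol\eta$ and uniform knot spacing $1/(p-d+1)$. The differentiation formula for B-splines and the stability of their basis give
$$J(s_\eta)\le\frac p{p-d+1}J_p(\boldsymbol\eta),\qquad \|s_\eta-b_\eta\|_1\le\frac Cp\sum_j|\Delta\eta_j|\le\frac{C'}pJ(s_\eta).$$
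Conversely, sampling any $b$ with $J(b)<\infty$ at the cell midpoints gives $b_\eta\to b$ in $L_1$ and $\limsup J_p(\boldsymbol\eta)\le J(b)$. Indeed, the scaled differences are integrals of B-splines, whose sum is at most one, against $D^db$.

By compactness and lower semicontinuity, every subsequence of the grid estimates has a further subsequence converging almost everywhere to a minimizer of (2). That minimizer is nonzero almost everywhere. So the measure of the set where the grid estimate is zero tends to zero. □
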